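# Higher-Order Accuracy of the Multiplier Bootstrap for Polyak–Ruppert Averaged Linear Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the online multiplier bootstrap for Polyak–Ruppert averaged linear stochastic approximation (LSA) with step sizes $c_0k^{-\gamma}$, $1/2\le\gamma<1$. The best known bound on its error in convex distance has order $n^{-1/2}$. We introduce a recursively computed studentization under which the error is $O(n^{-1})$ over convex sets, and $O(n^{-3/2})$ over the balls that define confidence ellipsoids. Both orders are minimax optimal, and without studentization no method can improve on $n^{-1/2}$. No Cramér condition is needed, so the results cover temporal difference learning on finite state spaces.

## 1 Introduction

Confidence sets for the output of a stochastic approximation algorithm are often built by running randomly perturbed copies of it on the same data stream [9]. Their reliability depends on how closely the copies reproduce the sampling law of the estimator. We determine the optimal order of this accuracy in the linear case.

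LSA solves a system $\bar A\theta^\star=\bar b$ from i.i.d. unbiased observations $A_k=A(Z_k)$, $b_k=b(Z_k)$ of its coefficients. As in Samsonov, Moulines, Shao, Zhang and Naumov [16], we consider
$$
\theta_k=\theta_{k-1}-\alpha_k(A_k\theta_{k-1}-b_k),\qquad \bar\theta_n=\frac1n\sum_{k=n}^{2n-1}\theta_k, \tag{1}
$$
with deterministic $\theta_0$. They proved that the multiplier bootstrap approximates the law of $\sqrt n(\bar\theta_n-\theta^\star)$ over convex sets at rate $n^{-1/4}$, up to a logarithm. Butyrin, Moulines, Naumov and Samsonov [7] recently reached $n^{-1/2}$. Both proofs compare the sampling law and the bootstrap law with a Gaussian, and such a comparison cannot give more than $n^{-1/2}$.

Under the noise assumptions of these papers, our contributions are as follows.

- We construct an online estimator of the finite-sample covariance of $\bar\theta_n$, and prove Edgeworth expansions for the resulting studentized average. They hold even for lattice noise (Theorem 1).
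- We prove that the multiplier bootstrap approximates the law of this statistic with error $O(n^{-1})$ over convex sets and $O(n^{-3/2})$ over centred balls, for every $\gamma\in[1/2,1)$ (Theorem 2, the main result). Confidence ellipsoids then have coverage error $O(n^{-3/2+\epsilon})$.
- We show that no estimator of this law achieves better orders, and that studentization is necessary (Theorem 3).

Section 2 reviews earlier work. Sections 3 and 4 treat normal approximation and the bootstrap, and Section 5 covers temporal difference (TD) learning. The proofs are in the appendices.

**Notations.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\kappa_r$ for the $r$-th cumulant, $\varphi$ for the standard normal density, and $\mathcal L(X)$ for the law of $X$. For signed measures $P,P'$, the distance $\rho^{\rm Conv}(P,P')$ is the supremum of $|P(B)-P'(B)|$ over convex Borel sets $B$. The distance $\rho^{\rm Ball}$ is the same supremum over closed balls centred at $0$. Constants $c,C>0$ may depend on $d$, $\bar A$, $|\theta_0-\theta^\star|$ and the bounds and parameters in A1–A4, but not on $n$.

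## 2 Related works

Polyak and Juditsky [15] proved that $\sqrt n(\bar\theta_n-\theta^\star)$ is asymptotically $\mathcal N(0,\Sigma_\infty)$. In convex distance, the rate $n^{-1/4}$ of [16] was improved to $n^{-1/3}$ in [18] for TD learning and in [6] for general LSA. The exact order is $n^{\gamma-1}$ [7].

For the multiplier bootstrap of [9], rates approaching $n^{-1/2}$ as $\gamma\to1$ appear in [6], and in [17] for stochastic gradient descent. The closest result to ours is [7, Theorem 3.1]. It bounds the expected convex distance between the bootstrap and sampling laws by $Cn^{-1/2}$ for all $\gamma\in[1/2,1)$. The papers [6, 7] average from time $0$, whereas we keep the tail average (1). Plug-in estimation of $\Sigma_\infty$ is studied in [8].

For smooth functions of sample means under Cramér's condition, it is classical that studentization increases the accuracy of the bootstrap, and that symmetric sets gain a further order [4, 11]. Matching higher moments of the multipliers is also an established idea [3, 13]. These results do not apply to (1), which involves long products of random matrices and possibly discrete noise.

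Our proofs borrow three further ideas. These are recursions for conditional cumulants [10, 14], the perturbation expansion of [1], and the observation that unequal weights smooth sums of discrete variables [2, 12].

## 3 Accuracy of normal approximation for studentized LSA

Put $\Delta_k=\theta_k-\theta^\star$, $\varepsilon(z)=A(z)\theta^\star-b(z)$ and $\varepsilon_k=\varepsilon(Z_k)$. Then
$$
\Delta_k=(I-\alpha_kA_k)\Delta_{k-1}-\alpha_k\varepsilon_k. \tag{2}
$$
The first two assumptions are those of [16].

**A1.** The variables $Z_k$ are i.i.d. with law $\pi$.

**A2.** The maps $A(\cdot)\in\mathbb R^{d\times d}$ and $\varepsilon(\cdot)\in\mathbb R^d$ are bounded, $\mathbb EA_1=\bar A$, $\mathbb Eb_1=\bar b$, and $-\bar A$ is Hurwitz. Also, $\Sigma_\varepsilon=\mathbb E\varepsilon_1\varepsilon_1^\top\succeq\lambda_{\min}I$ with $\lambda_{\min}>0$.

**A3.** $\alpha_k=c_0k^{-\gamma}$, where $c_0>0$ and $\gamma\in[1/2,1)$.

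### 3.1 Studentization

Let $\Gamma_{j:k}=(I-\alpha_kA_k)\cdots(I-\alpha_jA_j)$, with $\Gamma_{j:k}=I$ for $j>k$. Define
$$
\mathcal K_n=\{k:n/2<k<2n\},\qquad Q_{k,n}=\alpha_k\sum_{j=k\vee n}^{2n-1}\Gamma_{k+1:j}. \tag{3}
$$
Iterating (2) from $n_0=\lfloor n/2\rfloor$ gives
$$
\sqrt n(\bar\theta_n-\theta^\star)=-\frac1{\sqrt n}\sum_{k\in\mathcal K_n}Q_{k,n}\varepsilon_k+\frac1{\sqrt n}\sum_{j=n}^{2n-1}\Gamma_{n_0+1:j}\Delta_{n_0}. \tag{4}
$$
The last term decays faster than any power of $n$. The first sum is a martingale in reversed time, because $Q_{k,n}$ involves only observations after time $k$. We estimate its quadratic variation. With $m=\lfloor n/4\rfloor$, set
$$
\hat\varepsilon_k=A_k\bar\theta_m-b_k,\qquad \hat\Sigma_n=\frac1n\sum_{k\in\mathcal K_n}Q_{k,n}\hat\varepsilon_k\hat\varepsilon_k^\top Q_{k,n}^\top. \tag{5}
$$

This estimator is computable online with $O(d^2)$ memory, since $\bar\theta_m$ is known before time $n/2$. Start from the $2d\times2d$ matrix $\mathsf C_{n_0}=0$ and iterate
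$$
\mathsf C_k=\mathsf E_k\big\{\mathsf F_k\mathsf C_{k-1}\mathsf F_k^\top+\operatorname{diag}(\alpha_k^2\hat\varepsilon_k\hat\varepsilon_k^\top,0)\big\}\mathsf E_k^\top, \tag{6}
$$
where $\mathsf F_k=\operatorname{diag}(I-\alpha_kA_k,I)$ and $\mathsf E_k=\begin{pmatrix}I&0\\ \mathbf 1_{k\ge n}I&I\end{pmatrix}$. The lower right block of $\mathsf C_{2n-1}$ is $n\hat\Sigma_n$.

Fix $\Pi\in\mathbb R^{q\times d}$ with $\Pi\Pi^\top=I_q$. The choice $\Pi=I_d$ gives inference on the whole parameter, and $q=1$ gives inference on a linear functional. Our statistic is
$$
S_n=H(\hat\Sigma_n)\sqrt n(\bar\theta_n-\theta^\star),\qquad H(V)=(\Pi V\Pi^\top)^{-1/2}\Pi .
$$
We set $H(V)=0$ if $\Pi V\Pi^\top$ is not positive definite.

### 3.2 Edgeworth expansion

**Theorem 1.** *Assume A1–A3. There are an odd polynomial $p_{1}$ and an even polynomial $p_{2}$, depending on $n$ but with bounded degrees and coefficients, such that the measures $\Psi_j$ with densities $(1+n^{-j/2}p_j)\varphi$ satisfy*
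$$
\rho^{\rm Conv}(\mathcal L(S_n),\Psi_1)\le Cn^{-1},\qquad \rho^{\rm Ball}(\mathcal L(S_n),\Psi_2)\le Cn^{-3/2}.
$$

The proof is in Appendix B.

**Discussion.** In particular, $S_n$ is within $O(n^{-1/2})$ of $\mathcal N(0,I_q)$ over convex sets, and within $O(n^{-1})$ over balls.

The analogue of Theorem 1 fails for sample means. For even $n$, Student's statistic of $n$ Rademacher variables has an atom of order $n^{-1/2}$ at zero. In LSA the burn-in supplies the missing smoothness. The weights $Q_{k,n}$, $k<n$, decay gradually through all polynomial scales, so every frequency is damped by some stretch of observations (Lemma 3).

**Remark 1.** Lemma 1 and the law of large numbers show that $\hat\Sigma_n\to\Sigma_\infty=\bar A^{-1}\Sigma_\varepsilon\bar A^{-\top}$ in probability. The confidence sets below therefore have the usual asymptotic size.

## 4 Multiplier bootstrap for LSA

**A4.** The weights $w_k$ are i.i.d., bounded, nonnegative and independent of the data. Their first four cumulants equal $1$.

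Equivalently, their first four moments are $1,2,5,15$, as for the Poisson(1) law. An example is
$$
\mathbb P(w=0)=\tfrac9{24},\quad \mathbb P(w=1)=\tfrac8{24},\quad \mathbb P(w=2)=\tfrac6{24},\quad \mathbb P(w=4)=\tfrac1{24}. \tag{7}
$$
We use the recursion of [9, 16], started at time $0$:
$$
\theta_k^{\mathsf b}=\theta_{k-1}^{\mathsf b}-\alpha_kw_k(A_k\theta^{\mathsf b}_{k-1}-b_k),\qquad\theta_0^{\mathsf b}=\theta_0,\qquad \bar\theta_n^{\mathsf b}=\frac1n\sum_{k=n}^{2n-1}\theta_k^{\mathsf b}.
$$
Define $Q^{\mathsf b}_{k,n}$ by (3) with $w_jA_j$ in place of $A_j$. Put
$$
g_k=A_k\theta_{k-1}-b_k,\qquad \hat\varepsilon_k^{\mathsf b}=g_k+A_k(\bar\theta^{\mathsf b}_m-\bar\theta_m),
$$
$$
\hat\Sigma^{\mathsf b}_n=\frac1n\sum_{k\in\mathcal K_n}w_k\,Q^{\mathsf b}_{k,n}\hat\varepsilon^{\mathsf b}_k(Q^{\mathsf b}_{k,n}\hat\varepsilon^{\mathsf b}_k)^\top,\qquad S_n^{\mathsf b}=H(\hat\Sigma_n^{\mathsf b})\sqrt n(\bar\theta_n^{\mathsf b}-\bar\theta_n).
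$$
Each replicate is computed online as in (6). We write $\mathbb P^{\mathsf b}$ and $\mathcal L^{\mathsf b}$ for probability and law conditional on the data.

**Theorem 2.** *Assume A1–A4. For every $p\ge1$ and $n\ge4$,*
$$
\big\|\rho^{\rm Conv}\big(\mathcal L^{\mathsf b}(S_n^{\mathsf b}),\mathcal L(S_n)\big)\big\|_{L^p}\le\frac{C_p}{n},\qquad
\big\|\rho^{\rm Ball}\big(\mathcal L^{\mathsf b}(S_n^{\mathsf b}),\mathcal L(S_n)\big)\big\|_{L^p}\le\frac{C_p}{n^{3/2}}.
$$

The proof is in Appendix C. It passes through an auxiliary *batched world*, in which step $k$ uses the sum of $N_k$ fresh observations and the $N_k$ are i.i.d. with law (7):
$$
\begin{array}{ccc}
\text{Real world}&\longleftrightarrow&\text{Batched world, given }(N_k)\\
&&\big\downarrow\ \text{average over }(N_k)\\
\text{Bootstrap world, given }(Z_k)&\longleftrightarrow&\text{Batched world}
\end{array}
$$
Along each horizontal arrow, the one-step cumulants up to order four agree on average. We show that the Edgeworth polynomials then agree up to $O(n^{-1/2})$. The studentization makes the leading term exactly $\mathcal N(0,I_q)$ in all four worlds.

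**Corollary 1 (confidence ellipsoids).** *Assume A1–A4. Let $\beta\in(0,1)$, let $t^{\mathsf b}$ be the $\beta$-quantile of $|S_n^{\mathsf b}|$ under $\mathbb P^{\mathsf b}$, and set*
$$
\mathcal E=\{\Pi\theta:\ \sqrt n\,|H(\hat\Sigma_n)(\bar\theta_n-\theta)|\le t^{\mathsf b}\}.
$$
*Then $|\mathbb P(\Pi\theta^\star\in\mathcal E)-\beta|=O(n^{-3/2+\epsilon})$ for every $\epsilon>0$. For $q=1$, one-sided intervals based on quantiles of $S_n^{\mathsf b}$ have coverage error $O(n^{-1+\epsilon})$.*

For the lower bounds, take $d=1$, $A\equiv1$, $b(z)=-z$ and $\theta_0=0$. Let $\mathcal P$ be the set of centred laws on $\{-2,\dots,2\}$ with variance at least $1$. The constants in Theorems 1 and 2 are uniform over $\mathcal P$.

**Theorem 3.** *Assume A3. For all large $n$ and every measure-valued estimator $\hat P=\hat P(Z_1,\dots,Z_{2n})$,*
$$
\sup_{\pi\in\mathcal P}\mathbb E_\pi\,\rho^{\rm Conv}\big(\hat P,\mathcal L_\pi(S_n)\big)\ge\frac cn,\qquad
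\sup_{\pi\in\mathcal P}\mathbb E_\pi\,\rho^{\rm Ball}\big(\hat P,\mathcal L_\pi(S_n)\big)\ge\frac c{n^{3/2}},
$$
$$
\sup_{\pi\in\mathcal P}\mathbb E_\pi\,\rho^{\rm Ball}\big(\hat P,\mathcal L_\pi(\sqrt n(\bar\theta_n-\theta^\star))\big)\ge\frac c{\sqrt n}.
$$

**Discussion.** Both orders in Theorem 2 are thus optimal. The third bound shows that the unstudentized statistic of [16] cannot be approximated faster than $n^{-1/2}$ by any method. The gain costs two additional moment conditions on the weights, which the user chooses, and the recursion (6), which needs access to $A_k$.

**Remark 2.** The dimension is fixed, and unlike [16] we do not track constants. The results concern the exact bootstrap law and exclude Monte Carlo error. Theorem 3 is about estimating the law, so we do not claim that the coverage exponent in Corollary 1 is optimal.

## 5 Applications to TD learning

Consider policy evaluation with discount factor $\gamma_{\rm d}\in(0,1)$, rewards $r\in[0,1]$ and features $|\phi(s)|\le1$. Suppose that the transitions $(s_k,a_k,s_k')$ are i.i.d., that $s_k$ follows the invariant law of the policy, and that $\mathbb E\phi(s_1)\phi(s_1)^\top\succ0$. TD learning is the recursion (1) with
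$$
A_k=\phi(s_k)\{\phi(s_k)-\gamma_{\rm d}\phi(s'_k)\}^\top,\qquad b_k=r(s_k,a_k)\phi(s_k).
$$
Boundedness and the Hurwitz property are verified in [16, Proposition 2]. Hence Theorems 1 and 2 and Corollary 1 apply whenever $\Sigma_\varepsilon\succ0$. This includes finite state and action spaces, where Cramér's condition always fails. Since $A_k$ has rank one, a step of (6) takes $O(d^2)$ operations.

## 6 Conclusion

After studentization, the online multiplier bootstrap for LSA is accurate to order $n^{-1}$ over convex sets and $n^{-3/2}$ over balls, and these orders cannot be improved. We have not addressed the dependence on $d$, Markovian data or nonlinear recursions. In the last two settings, the reversed martingale structure of (4) is lost.

## Appendix A. Stability and cumulants

Throughout the appendices $n$ is large. We write
$$
\alpha=\alpha_n,\qquad h=n^{-1/2},\qquad \mathcal I=\{k:m/2<k<2n\},\qquad a_k=\alpha_k/\alpha .
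$$
Then $\alpha\le c_0h$, $n\alpha=c_0n^{1-\gamma}$, and $c\le a_k\le C$ on $\mathcal I$.

A quantity is *negligible* if it is $O(n^{-K})$ for every $K$, and an event is negligible if its probability is. A polynomial is *bounded* if its degree and coefficients are $O(1)$. A *block* is a set of $\ell=\lceil\log^4n\rceil$ consecutive indices in $\mathcal I$.

### A.1 A common model for all four worlds

Consider independent triples $\zeta_k=(\mathsf A_k,e_k,R_k)$, $k\in\mathcal I$. Here $\mathsf A_k\in\mathbb R^{d\times d}$, $e_k\in\mathbb R^d$, and $R_k$ is a polynomial map of degree at most two from $\mathbb R^d$ to the symmetric $d\times d$ matrices. Thus $\zeta_k$ lies in a fixed finite-dimensional space. We call the array $(\zeta_k)$ *admissible* if:

- **(M1)** $|\zeta_k|\le C$.
- **(M2)** $\mathbb Ee_k=0$ and $\mathbb ER_k(0)=\mathbb Ee_ke_k^\top$.
- **(M3)** On every block, the average of $\mathbb E\mathsf A_k$ is within $1/\log n$ of $\bar A$, and the average of $\mathbb Ee_ke_k^\top$ is $\succeq\lambda_{\min}I/2$.

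For such an array, define $\Gamma$ and $Q$ with $\mathsf A_k$ in place of $A_k$, and set
$$
T=-h\sum_{k\in\mathcal K_n}Q_{k,n}e_k,\qquad \delta=-\frac1m\sum_{k\in\mathcal K_m}Q_{k,m}e_k,\qquad M(\cdot)=\frac1n\sum_{k\in\mathcal K_n}Q_{k,n}R_k(\cdot)Q_{k,n}^\top .
$$
Put $V=M(\delta)$, $S=H(V)T$ and $\mu=\mathbb EM$. The sets $\mathcal K_m$ and $\mathcal K_n$ are disjoint, so $\delta$ is independent of $(T,M)$. Since $Q_{k,n}$ depends only on $(\zeta_j)_{j>k}$, (M2) gives the exact identities
$$
\mathbb ET=\mathbb E\delta=0,\qquad \operatorname{Var}T=\mu(0). \tag{8}
$$

The matrices $x_k=Q_{k,n}/a_k$ form a Markov chain in reversed time:
$$
x_{k-1}=\Phi_k(x_k),\qquad \Phi_k(x)=x(I-\alpha_k\mathsf A_k)+\alpha\iota_kI, \tag{9}
$$
with $\iota_k=\mathbf 1_{k>n}$ and $x_{2n-1}=\alpha I$. The same holds for $Q_{k,m}/a_k$, with $\iota_k=\mathbf 1_{k>m}$ and $x_{2m-1}=\alpha I$.

### A.2 Stability of matrix products

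By [16, Proposition 1], there is an inner-product norm $|\cdot|_*$ whose operator norm satisfies $\|I-s\bar A\|_*\le1-cs$ for small $s\ge0$. Call a block *good* for a sequence of matrices if their average over the block is within $2/\log n$ of $\bar A$.

**Lemma 1.** *Let $(\mathsf A_k)$ be a bounded deterministic sequence.*

*(a) For $\varrho\ge C$, the recursion (9), run through a good block, maps $\{\|x\|_*\le\varrho\}$ into itself.*

*(b) If all blocks are good, then $\|\Gamma_{j+1:k}\|\le Ce^{-c\alpha(k-j)}$ on $\mathcal I$, and*
$$
\|Q_{k,n}-\bar A^{-1}\|\le \frac C{\log n}+Ce^{-c\alpha(2n-k)}\quad(k\ge n),\qquad \|Q_{k,n}\|\le Ce^{-c\alpha(n-k)}\quad(k\le n).
$$

*Proof.* Expanding the product over a good block gives
$$
\Gamma_{k-\ell+1:k}=I-\ell\alpha_k\bar A+O(\ell\alpha/\log n).
$$
Its $*$-norm is therefore at most $1-c\ell\alpha$. Since $x_{k-\ell}=x_k\Gamma_{k-\ell+1:k}+O(\ell\alpha)$, part (a) follows. Multiplying over blocks gives the first claim of (b).

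For $k-\ell\ge n$, the additive term equals $\ell\alpha I+O(\ell^2\alpha^2)$. Hence $y_k=x_k-\bar A^{-1}/a_k$ satisfies $y_{k-\ell}=y_k\Gamma_{k-\ell+1:k}+O(\ell\alpha/\log n)$. Iterating gives the second claim. The third follows from $x_k=x_n\Gamma_{k+1:n}$ for $k\le n$. ∎

For an admissible array, all blocks are good for $(\mathbb E\mathsf A_k)$. By Hoeffding's inequality, they are all good for $(\mathsf A_k)$ outside an event of probability $Cne^{-c\log^2n}$, which is negligible. Keeping the terms $n\le k\le3n/2$ in $\operatorname{Var}T$, and using Lemma 1(b) and (M3), we obtain
$$
\operatorname{Var}T\succeq cI. \tag{10}
$$

For the original recursion (2) we also use the standard moment bounds (see [7, Lemma A.1])
$$
\|\Delta_k\|_{L^p}\le C_p\sqrt{\alpha_k},\qquad \|\Gamma_{j+1:k}\|_{L^p}\le C_p\exp\Big(-c_p\sum_{i=j+1}^k\alpha_i\Big). \tag{11}
$$
They hold for every $c_0>0$. Indeed, for even $p$ and large $k$, Taylor's formula and Young's inequality give
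$$
\mathbb E|\Delta_k|_*^p\le(1-c\alpha_k)\mathbb E|\Delta_{k-1}|_*^p+C\alpha_k^{1+p/2},
$$
and the last term is absent if $\varepsilon\equiv0$. Under the joint law of data and weights, $\theta_k^{\mathsf b}$ is itself an LSA sequence with i.i.d. coefficients $(w_kA_k,w_kb_k)$, so (11) applies to it too.

### A.3 Cumulants of additive functionals

**Lemma 2.** *Take an admissible array and an interval $\{k_0+1,\dots,k_1\}\subset\mathcal I$ of length $N$. Run (9) from a bounded deterministic $x_{k_1}$, with any deterministic $\iota_k\in\{0,1\}$. Let $F=\sum_{k=k_0+1}^{k_1}f_k(x_k,\zeta_k)$, where the $f_k$ are bounded real polynomials.*

*(a) For every $r\ge1$, $|\kappa_r(F)|\le C_rN$.*

*(b) Given $\epsilon,K>0$, for every large enough $r_*$ and uniformly in $|s|\le n^{-\epsilon}$,*
$$
\mathbb Ee^{isF}=\exp\Big(\sum_{r\le r_*}\frac{(is)^r}{r!}\kappa_r(F)\Big)+O(n^{-K}).
$$

*Proof.* (a) Let $U_{r,k}(x)$ be the $r$-th cumulant of $\sum_{j=k_0+1}^kf_j(x_j,\zeta_j)$ when the chain starts from $x_k=x$. In particular, $U_{r,k_0}=0$. Each $x_j$ is affine in $x$, so $U_{r,k}$ is a polynomial of degree $O(r)$. Put
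$$
D_{r,k}(x,\zeta_k)=U_{r,k-1}(\Phi_k(x))-U_{r,k-1}(x)+\mathbf 1_{r=1}f_k(x,\zeta_k).
$$
Conditioning on $\zeta_k$ gives an identity of power series in $z$:
$$
\sum_r\frac{z^r}{r!}(U_{r,k}-U_{r,k-1})=\log\mathbb E\exp\sum_r\frac{z^r}{r!}D_{r,k}. \tag{12}
$$
Write $P_kU=\mathbb E\,U\circ\Phi_k$. Comparing coefficients, we get
$$
U_{r,k}=U_{r,k-1}+\mathbb ED_{r,k}+G_{r,k}=P_kU_{r,k-1}+\mathbf 1_{r=1}\mathbb Ef_k+G_{r,k}. \tag{13}
$$
Here $G_{r,k}$ is a universal linear combination of joint cumulants, of orders $2,\dots,r$, of the variables $D_{j,k}$ with $j<r$.

Let $\bar P_kU=U\circ\mathbb E\Phi_k$. We regard $P_k$ and $\bar P_k$ as operators on polynomials of bounded degree *modulo constants*. The product $\bar P_k\cdots\bar P_{j+1}$ is composition with an affine map. By Lemma 1(b) for $(\mathbb E\mathsf A_k)$, this map has bounded constant part and linear part $O(e^{-c\alpha(k-j)})$. So the product has norm $O(e^{-c\alpha(k-j)})$.

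Moreover, $P_k-\bar P_k=O(\alpha^2)$, because the first-order term is centred. Expanding the product of the $P_k$ around that of the $\bar P_k$ gives
$$
\|P_k\cdots P_{j+1}\|\le C(e^{-c\alpha}+C\alpha^2)^{k-j}\le Ce^{-c\alpha(k-j)/2}. \tag{14}
$$

We now prove by induction on $r$ that $D_{r,k}$ is a bounded polynomial. If this holds for smaller orders, then $G_{r,k}$ is bounded. By (13) and (14), the nonconstant coefficients of $U_{r,k}$ are then $O(1/\alpha)$. Since $\Phi_k=\mathrm{id}+O(\alpha)$, the polynomial $D_{r,k}$ is bounded. Consequently $U_{r,k}-U_{r,k-1}$ is bounded, and summing over $k$ at the point $x_{k_1}$ proves (a).

(b) Let $\psi_k(x)=\exp\sum_{r\le r_*}(is)^rU_{r,k}(x)/r!$. Let $\chi_k(x)$ be the true characteristic function at $s$ of the same partial sum. For bounded $x$, consider the ratio
$$
\frac{e^{isf_k}\psi_{k-1}(\Phi_k(x))}{\psi_k(x)}=\exp\sum_{r\le r_*}\frac{(is)^r}{r!}(D_{r,k}-U_{r,k}+U_{r,k-1}).
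$$
It equals $1+O(|s|)$, and by (12) its mean is $1+O(|s|^{r_*+1})$. A bounded state remains bounded for $\ell$ steps. Hence the product of these ratios over at most $\ell$ steps has modulus at most $2$ and mean $1+O(\ell|s|^{r_*+1})$.

Cut the interval into blocks starting from $k_1$, leaving a shorter piece next to $k_0$. Fix a ball $\mathcal B\ni x_{k_1}$ as in Lemma 1(a), and put $b_k^*=\sup_{\mathcal B}|\chi_k-\psi_k|$. For a block $\{k'+1,\dots,k\}$ and $x_k=x\in\mathcal B$,
$$
\mathbb E\big[e^{is\sum f_j}\psi_{k'}(x_{k'});\text{block is good}\big]=\psi_k(x)(1+O(\eta)),
$$
$$
\mathbb E\big[e^{is\sum f_j}\chi_{k'}(x_{k'});\text{block is good}\big]=\chi_k(x)+O(\eta),
$$
where $\eta=\ell|s|^{r_*+1}+e^{-c\log^2n}$.

On a good block $x_{k'}\in\mathcal B$. Also $|\psi_k|\le1+b_k^*$ on $\mathcal B$. Therefore $b_k^*\le b_{k'}^*+C\eta(1+b_k^*)$. The shorter piece satisfies the same inequality without any indicator, because $\psi_{k_0}=\chi_{k_0}\equiv1$. Iterating gives $b^*_{k_1}\le Cn\eta$ when $n\eta\le1$, which proves (b). ∎

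## Appendix B. Proof of Theorem 1

Let $\mathbf F=(\sqrt nT,n\delta,nM)$, and define the tensors $\mathsf k_r=\kappa_r(\mathbf F)/n$. Every linear form in $\mathbf F$ is a sum of two independent functionals covered by Lemma 2. Hence the $\mathsf k_r$ are bounded. Note that $\mathsf k_1=(0,0,\mu)$. The vector
$$
X=(T,T',Y):=h(\mathbf F-\mathbb E\mathbf F)
$$
has cumulants $h^{r-2}\mathsf k_r$ for $r\ge2$, so each of its moments is bounded. In this notation, $V=(\mu+hY)(hT')$.

**Proposition 1.** *For every admissible array, the bounds of Theorem 1 hold with $S$ in place of $S_n$. The coefficients of $p_j$ are smooth functions of $(\mathsf k_1,\dots,\mathsf k_{j+2})$ on $\{\mu(0)\succ0\}$. These functions depend neither on $n$ nor on the array.*

### B.1 Smoothing by the burn-in

**Lemma 3.** *There is $\epsilon\in(0,1/16]$ such that $\mathbb E\exp(iu^\top T+i\langle v,V\rangle)$ is negligible, uniformly over vectors $u$ and symmetric matrices $v$ satisfying*
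$$
n^{1/11}\le|u|\le n^2,\qquad v=\nu\frac{uu^\top}{|u|^2}+v',\qquad|\nu|\le n^\epsilon|u|,\qquad\|v'\|\le n^\epsilon(|u|\wedge n).
$$

*Proof.* The event $|\delta|>1$ is negligible. By independence, we may treat $\delta$ as a fixed vector with $|\delta|\le1$.

*Case 1: $|u|\le n^{(1-\epsilon)/2}$.* Write the phase as $sF$, where
$$
s=h|u|,\qquad F=\sqrt n\,u^\top T/|u|+\langle hv/|u|,\,nV\rangle .
$$
By (10), the first term has variance at least $cn$. By Lemma 2(a), the second has variance $O(n^{2\epsilon})$. So the exponent in Lemma 2(b) has real part at most $-cns^2+Cns^4\le-c|u|^2/2$, which suffices.

*Case 2: $|u|>n^{(1-\epsilon)/2}$.* Let $\tau$ be the largest $k\le n$ with $|x_k^\top u|\le n^{1/2-\epsilon}$, and put $s=h|x_\tau^\top u|$.

Suppose that all blocks are good. Then $x_n=\bar A^{-1}+o(1)$ by Lemma 1. Each step below $n$ changes $|x_k^\top u|$ by a factor $1+O(\alpha)$. Thus, for $k\le n$,
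$$
|x_k^\top u|\ge c|u|e^{-C\alpha(n-k)},\qquad \|x_k\|\le Ce^{-c\alpha(n-k)}.
$$
It follows that
$$
n-\frac{C\log n}\alpha\le\tau<n,\qquad \tfrac12n^{-\epsilon}\le s\le n^{-\epsilon},\qquad\|x_\tau\|^2(|u|\wedge n)\le Cn^{1-b}, \tag{15}
$$
for some $b\in(0,1/4]$ that does not depend on $\epsilon$. The last bound is immediate if $|u|\le n^{3/4}$. Otherwise, the lower bound on $|x_\tau^\top u|$ forces $\alpha(n-\tau)\ge c\log n$, so $\|x_\tau\|$ is polynomially small. We fix $\epsilon=b/4$.

The index $\tau$ is a stopping time for the reversed filtration. The event (15) is determined by $\tau$ and $(\zeta_j)_{j>\tau}$, and its complement is negligible. Condition on these variables, and assume (15).

Let $N=\lceil\log^2n/\alpha\rceil$. By Lemma 1(b), the indices $k\le\tau-N$ contribute a negligible amount to the phase, outside a negligible event. Up to a constant, the rest of the phase is $sF$, where
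$$
F=\sum_{\tau-N<k\le\tau}\Big\{-a_ku_1^\top\Gamma_{k+1:\tau}e_k+a_k^2\big\langle v_1,\Gamma_{k+1:\tau}R_k(\delta)\Gamma_{k+1:\tau}^\top\big\rangle\Big\},
$$
$$
u_1=\frac{x_\tau^\top u}{|x_\tau^\top u|},\qquad v_1=\frac{x_\tau^\top vx_\tau}{ns}.
$$
Lemma 2 applies to $F$, with $\iota_k=0$ and initial state $I$. By (15),
$$
\|v_1\|\le\frac{|\nu|s}{|u|^2}+\frac{\|v'\|\|x_\tau\|^2}{ns}\le\frac1{|u|}+Cn^{2\epsilon-b}\le Cn^{-b/2}.
$$
So the part of $F$ containing $v_1$ has variance $O(n^{-b}N)=o(1/\alpha)$.

The remaining summands are orthogonal. For $\tau-k\le c'/\alpha$ we have $\|\Gamma_{k+1:\tau}-I\|\le Cc'$. Taking $c'$ small and using (M3), we see that their total variance is at least $c/\alpha$. The exponent in Lemma 2(b) therefore has real part at most
$$
-cs^2/\alpha+CNs^4\le-c''n^{1/2-2\epsilon}.\qquad∎
$$

### B.2 Proof of Proposition 1

Fix $K=3q+2$ and put $H_0=H(\mu(0))$.

**Step 1: frequencies $|t|\le n^{1/10}$.** For $|\lambda|\le Cn^{1/10}$ we have $h|\lambda|^3=O(n^{-1/5})$. Apply Lemma 2(b) and expand the exponential. For any $K'$ and all large $J$, this gives
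$$
\mathbb Ee^{i\langle\lambda,X\rangle}=e^{-\mathsf k_2(\lambda,\lambda)/2}\sum_{j=0}^Jh^j\mathsf P_j(\lambda)+O(n^{-K'}). \tag{16}
$$
The $\mathsf P_j$ are the usual Edgeworth polynomials. Thus $\mathsf P_0=1$, and $\mathsf P_j$ has the parity of $j$ and depends polynomially on $\mathsf k_3,\dots,\mathsf k_{j+2}$. Invertibility of $\mathsf k_2$ is not needed.

We may also differentiate (16) any fixed number of times, after increasing $J$. Indeed, the derivatives of order $r$ of the remainder are $O(n^{r/10})$, by the moment bounds on $X$. Comparing them with finite differences of step $\eta$ improves this to $O(n^{-K'}\eta^{-r}+\eta n^{(r+1)/10})$. This is smaller than any prescribed power of $n$ for suitable $\eta$ and $K'$.

Next consider, for $0\le\xi\le h$, the function
$$
\xi\mapsto\exp\Big(it^\top\big\{H\big((\mu+\xi Y)(\xi T')\big)-H_0\big\}T\Big).
$$
On the event $|X|\le n^{1/10}$, whose complement is negligible, its $j$-th derivative is $O(n^{3j/10})$ by (8) and (10). Its Taylor coefficients at $0$ are polynomials $\pi_j(t,X)$ depending smoothly on $\mu$. The function is invariant under $(\xi,t,X)\mapsto(-\xi,-t,-X)$, so $\pi_j(-t,-X)=(-1)^j\pi_j(t,X)$. Taylor's formula gives
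$$
\mathbb Ee^{it^\top S}=\sum_{j\le5K}h^j\,\pi_j(t,-i\partial_\lambda)\,\mathbb Ee^{i\langle\lambda,X\rangle}\Big|_{\lambda=(H_0^\top t,0,0)}+O(n^{-K}).
$$
At this value of $\lambda$, identity (8) gives $\mathsf k_2(\lambda,\lambda)=|t|^2$ *exactly*. Inserting (16), we obtain
$$
\mathbb Ee^{it^\top S}=e^{-|t|^2/2}\Big(1+\sum_{j=1}^{J'}h^j\hat p_j(t)\Big)+O(n^{-K}). \tag{17}
$$
Here $\hat p_j$ collects the contributions of the pairs $(\pi_a,\mathsf P_{j-a})$. It is a bounded real polynomial in $it$, has the parity of $j$, and depends smoothly on $\mathsf k_1,\dots,\mathsf k_{j+2}$.

The main term of (17) is the Fourier transform of a measure $\Psi$ with density $(1+\sum_jh^jp_j)\varphi$. The real polynomials $p_j$ inherit boundedness, parity and smooth dependence.

**Step 2: frequencies $n^{1/10}\le|t|\le n$.** Outside a negligible event, $|\Pi T|\le n^{\epsilon/4}$ and $\Pi V\Pi^\top$ lies in a fixed compact set of positive definite matrices. So we may replace $e^{it^\top S}$ by $\Xi(\Pi T,\Pi V\Pi^\top)$, where
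$$
\Xi(y,W)=\vartheta_1(n^{-\epsilon/4}y)\,\vartheta_2(W)\exp(it^\top W^{-1/2}y).
$$
Here $\vartheta_1,\vartheta_2$ are fixed smooth compactly supported cutoffs, and $\vartheta_2$ is supported in the positive definite cone.

The derivatives of order $j$ of $\Xi$ are $O((|t|n^{\epsilon/4})^j)$, and its support has polynomial volume. Hence its Fourier transform $\hat\Xi(u,v)$ has polynomially bounded $L^1$ norm, and negligible mass outside $\{|u|,\|v\|\le|t|n^{\epsilon/2}\}$. Integrating first in $y$, and using the rapid decay of $\hat\vartheta_1$, shows that $\hat\Xi$ is also negligible for $|u|\le c|t|$. Only the frequencies
$$
c|t|\le|u|\le|t|n^{\epsilon/2},\qquad\|v\|\le|t|n^{\epsilon/2} \tag{18}
$$
remain. Since $|t|\le n$, the pair $(\Pi^\top u,\Pi^\top v\Pi)$ satisfies the conditions of Lemma 3 with $\nu=0$. By Fourier inversion, $\mathbb Ee^{it^\top S}$ is negligible.

**Step 3: radial frequencies $n^{1/10}\le|t|\le n^{3/2}$.** Let $O$ be an independent Haar orthogonal $q\times q$ matrix. On the unit sphere with its uniform law, the substitution $\omega=W^{1/2}z/|W^{1/2}z|$ gives
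$$
\int e^{i|t|\omega^\top W^{-1/2}y}\,d\omega=\int\frac{(\det W)^{1/2}}{(z^\top Wz)^{q/2}}\exp\Big(\frac{i|t|\,z^\top y}{\sqrt{z^\top Wz}}\Big)\,dz .
$$
Fix $z$ and insert cutoffs as before. The exponential is a function of the two scalars $z^\top y$ and $z^\top Wz$. The localization argument of Step 2, in dimension one, restricts their frequencies $(u_0,\nu)$ to the range (18).

The prefactor, after cutoff, is a smooth function of $W$ that does not depend on $n$. Its frequencies $v'$ can therefore be restricted to $\|v'\|\le n^\epsilon$.

Lemma 3 now applies with $u=u_0\Pi^\top z$ and $v=\nu uu^\top/|u|^2+\Pi^\top v'\Pi$. Hence $\mathbb Ee^{it^\top OS}$ is negligible.

**Step 4: smoothing.** We use two classical facts [5, §§3 and 11]. Suprema are over convex Borel sets, and $(\partial B)^\eta$ denotes the closed $\eta$-neighbourhood of the boundary of $B$. First,
$$
\sup_B\int_{(\partial B)^\eta}(1+|y|)^j\varphi(y)\,dy\le C_j\eta. \tag{19}
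$$
Second, if $P$ and $\mathsf K$ are probability measures and $\mathsf K(|y|<\eta)\ge3/4$, then
$$
\rho^{\rm Conv}(P,\Psi)\le2\rho^{\rm Conv}(P*\mathsf K,\Psi*\mathsf K)+2\sup_B|\Psi|((\partial B)^{2\eta}).
$$

Let $\mathsf K$ be a rescaling of a fixed Schwartz density, with Fourier transform supported in $|t|\le L$. We can then take $\eta=C/L$.

Take $P=\mathcal L(S)$ and $L=n$. The transform of $\Psi$ is negligible for $|t|\ge n^{1/10}$. By Steps 1 and 2, the density of $(P-\Psi)*\mathsf K$ is $O(L^qn^{-K})$. Its mass outside the ball of radius $n$ is negligible. Thus $\rho^{\rm Conv}(\mathcal L(S),\Psi)\le C/n$. Dropping the terms $j\ge2$ gives the first bound.

For the second bound, repeat the argument with $P=\mathcal L(OS)$, the rotation average of $\Psi$, and $L=n^{3/2}$, using Steps 1 and 3. Rotation averaging does not change the measure of centred balls. The odd polynomial $p_1$ contributes nothing on them, and the terms $j\ge3$ are $O(h^3)$. ∎

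### B.3 Return to the algorithm

Set
$$
\zeta(z)=\big(A(z),\ \varepsilon(z),\ y\mapsto(\varepsilon(z)+A(z)y)(\varepsilon(z)+A(z)y)^\top\big).
$$
The array $\zeta_k=\zeta(Z_k)$ is admissible, and $\hat\Sigma_n=M(\bar\theta_m-\theta^\star)$. By (4) and (11), both $\sqrt n(\bar\theta_n-\theta^\star)-T$ and $\bar\theta_m-\theta^\star-\delta$ are negligible in $L^2$.

On $\{|X|\le n^{1/10}\}$, the statistic $S$ is a locally $O(n^{1/10})$-Lipschitz function of $(T,\delta)$. Thus $|S_n-S|\le n^{-2}$ outside a negligible event. Enlarging or shrinking a set by $n^{-2}$ preserves convexity and preserves centred balls. So Proposition 1 and (19) imply Theorem 1. ∎

## Appendix C. Bootstrap validity proof

### C.1 Averaging over a random environment

Let $\omega=(\omega_j)_{1\le j<2n}$ be i.i.d., and let $\Omega_n$ be an $\omega$-measurable event with negligible complement. We write $O_\circ(b)$ for a variable whose product with $\mathbf 1_{\Omega_n}$ has $L^p$ norm at most $C_pb$ for every $p$, uniformly in the time index.

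A sequence $(y_k)$ is *slow with centre* $(\bar y_k)$ if $\bar y_k$ is deterministic and bounded, and
$$
y_k=\bar y_k+L_k+O_\circ(\alpha),\qquad L_k=\alpha\sum_j\xi_{kj}(\omega_j),
$$
where $\mathbb E\xi_{kj}=0$ and $|\xi_{kj}|\le Ce^{-c\alpha|k-j|}$. Note that $\|L_k\|_{L^p}\le C_p\sqrt\alpha$. Hence sums, products and one-step shifts of slow sequences are slow, with the corresponding centres.

A sequence $(z_k)$ is *mixed* if
$$
z_k=\phi_k(\omega_k)y_k+O_\circ(\alpha),
$$
where the $\phi_k$ are uniformly bounded matrix-valued functions and $y$ is slow. Its centre is $\bar z_k=(\mathbb E\phi_k)\bar y_k$. Mixed sequences are closed under addition and under multiplication by slow sequences, again with the corresponding centres.

**Lemma 4.** *Let $z$ be mixed, and let $a_{kj}$ be deterministic matrices with $\|a_{kj}\|\le Ce^{-c\alpha|k-j|}$.*

*(a) The sequence $\alpha\sum_ja_{kj}z_j$ is slow, with centre $\alpha\sum_ja_{kj}\bar z_j$. It is $O_\circ(\alpha)$ if $\mathbb E\phi_j=0$ and $\bar y_j=0$ for all $j$.*

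*(b) $n^{-1}\sum_j(z_j-\bar z_j)=O_\circ(h)$.*

*Proof.* With $\tilde\phi_j=\phi_j-\mathbb E\phi_j$, we have
$$
z_j-\bar z_j=\tilde\phi_j\bar y_j+(\mathbb E\phi_j)L_j+\tilde\phi_jL_j+O_\circ(\alpha).
$$
In (a), the first two terms produce a sum of the same form as $L_k$, because
$$
\alpha\sum_je^{-c\alpha|k-j|}e^{-c\alpha|j-i|}\le Ce^{-c\alpha|k-i|/2}.
$$
They vanish in the special case. In (b), they produce $n^{-1}$ times a sum of at most $2n$ bounded, centred, independent variables, which is $O_\circ(h)$.

For the third term, split $L_j$ into its past, present and future parts. After multiplication by $\tilde\phi_j$, the past part is a martingale difference and the future part is a reversed martingale difference. The present part is $O(\alpha)$. For deterministic weights $b_j$, Burkholder's inequality gives
$$
\Big\|\sum_jb_j\tilde\phi_jL_j\Big\|_{L^p}\le C\alpha\sum_j\|b_j\|+C_p\Big(\alpha\sum_j\|b_j\|^2\Big)^{1/2}.
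$$
This is $O(\alpha)$ both for $b_j=\alpha a_{kj}$ and for $b_j=1/n$. Since $\alpha\le c_0h$, both claims follow. ∎

We say that $(\zeta_k)$ is an *array of type* $(\bar\kappa_1,\dots,\bar\kappa_4)$ if:

- Given $\omega$, the $\zeta_k$ are independent, and they form an admissible array on $\Omega_n$.
- $\mathbb E[\mathsf A_k\mid\omega]$ is a bounded function of $\omega_k$ with mean $\bar A$.
- For $r\le4$, the conditional cumulant tensors $\kappa_r(\zeta_k\mid\omega)$ form a mixed sequence with constant centre $\bar\kappa_r$.

The environment $\omega$ may be trivial. The tensors $\mathsf k_r$ are now computed conditionally on $\omega$.

**Lemma 5.** *For $r\le4$, we have $\mathsf k_r=\bar{\mathsf k}_r+O_\circ(h)$, where $\bar{\mathsf k}_r$ is deterministic and depends on the array only through its type.*

*Proof.* By polarization and independence, it suffices to treat a fixed linear form $F$ in $(\sqrt nT,nM)$, or in $n\delta$. We use the notation of Lemma 2, conditionally on $\omega\in\Omega_n$. Now $f_k$ is linear in $\zeta_k$.

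Let $y_{r,k}$ be the vector of nonconstant coefficients of $\alpha U_{r,k}$. It is bounded. We show by induction on $r$ that it is slow, with a centre determined by the type.

By Taylor's formula, coefficientwise in $x$,
$$
D_{j,k}=\big\langle\nabla(\alpha U_{j,k-1})(x),\ \iota_kI-a_kx\mathsf A_k\big\rangle+\mathbf 1_{j=1}f_k(x,\zeta_k)+O(\alpha). \tag{20}
$$
The main term is affine in $\zeta_k$. Up to $O(\alpha)$, the coefficients of $\mathbf 1_{r=1}\mathbb Ef_k+G_{r,k}$ are therefore linear in the conditional cumulants of $\zeta_k$ of order at most $r$, and polynomial in $y_{j,k-1}$, $j<r$. By the induction hypothesis they are mixed, with centres determined by the type.

Let $P_k^0$ be composition with $x\mapsto x(I-\alpha_k\bar A)+\alpha\iota_kI$. Then
$$
P_k=P_k^0+\alpha\phi_k(\omega_k)+O(\alpha^2),
$$
where $\phi_k$ is linear in $\mathbb E[\mathsf A_k\mid\omega]-\bar A$. In particular, $\phi_k$ is bounded and centred. Dropping the index $r$, we can rewrite (13) as
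$$
y_k=(P_k^0+\alpha\phi_k)y_{k-1}+\alpha z_k,\qquad y_{k_0}=0,
$$
where $z$ is mixed with a centre determined by the type.

Following the perturbation scheme of [1], define sequences with zero initial values by
$$
y^{(0)}_k=P^0_ky^{(0)}_{k-1}+\alpha z_k,\qquad y_k^{(i)}=P_k^0y_{k-1}^{(i)}+\alpha\phi_ky_{k-1}^{(i-1)}\quad(i=1,2).
$$
The products of the $P_k^0$ obey (14). By Lemma 4(a), $y^{(0)}$ is slow with a centre determined by the type, $y^{(1)}$ is slow with centre $0$, and $y^{(2)}=O_\circ(\alpha)$.

The remainder $\tilde y=y-y^{(0)}-y^{(1)}-y^{(2)}$ satisfies
$$
\tilde y_k=(P_k^0+\alpha\phi_k)\tilde y_{k-1}+\alpha\phi_ky^{(2)}_{k-1}.
$$
Since $P_k^0+\alpha\phi_k=\bar P_k+O(\alpha^2)$, the products of these operators obey (14) on $\Omega_n$. Minkowski's inequality gives $\tilde y=O_\circ(\alpha)$. This completes the induction.

Finally, (13) gives $\kappa_r(F\mid\omega)=\sum_k(\mathbb ED_{r,k}+G_{r,k})(x_{k_1})$. By (20), the summands are mixed, with centres determined by the type. Lemma 4(b) finishes the proof. ∎

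The functions in Proposition 1 are Lipschitz on bounded subsets of $\{\mu(0)\succeq cI\}$. Consider two arrays of the same type, one of which has a trivial environment. By Lemma 5, their polynomials $p_1,p_2$ differ by $O_\circ(h)$. By Proposition 1, their conditional laws $P,P'$ of $S$ satisfy
$$
\|\rho^{\rm Conv}(P,P')\|_{L^p}\le C_ph^2,\qquad\|\rho^{\rm Ball}(P,P')\|_{L^p}\le C_ph^3. \tag{21}
$$
The complement of $\Omega_n$ contributes a negligible amount, since both distances are at most $1$.

### C.2 Proof of Theorem 2

Write $\zeta=\zeta(Z_1)$. We identify the types of the four worlds.

**Real world.** The array $\zeta(Z_k)$, with trivial environment, has type $(\kappa_r(\zeta))_{r\le4}$.

**Batched world, given the batch sizes.** Let $N_k$ be i.i.d. with law (7), and let $Z_{k,i}$ be i.i.d. with law $\pi$, independent of them. Put $\zeta_k=\sum_{i\le N_k}\zeta(Z_{k,i})$ and $\omega_k=N_k$.

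Condition (M1) is clear. Condition (M2) holds because $\mathbb E[e_k\mid\omega]=0$ and
$$
\mathbb E[e_ke_k^\top\mid\omega]=N_k\Sigma_\varepsilon=\mathbb E[R_k(0)\mid\omega].
$$
Condition (M3) holds outside a negligible event, by Hoeffding's inequality for block averages of the $N_k$. The conditional cumulants are $N_k\kappa_r(\zeta)$, so the type is again $(\kappa_r(\zeta))_{r\le4}$.

**Batched world, unconditionally.** The same array is admissible with trivial environment. Since $\log\mathbb Ee^{sN_k}=e^s-1+O(s^5)$,
$$
\log\mathbb Ee^{\langle\lambda,\zeta_k\rangle}=\mathbb Ee^{\langle\lambda,\zeta\rangle}-1+O(|\lambda|^5).
$$
Its type is therefore $(\mathbb E\zeta^{\otimes r})_{r\le4}$.

**Bootstrap world.** Take $\omega_k=Z_k$, and set
$$
\zeta_k'=\big(A_k,\ g_k,\ y\mapsto(g_k+A_ky)(g_k+A_ky)^\top\big),\qquad\zeta_k=w_k\zeta_k'-(0,g_k,0).
$$
Let $\Omega_n$ be the event that $|\Delta_{k-1}|\le n^{-1/8}$ for all $k\in\mathcal I$, and that all block averages of $A_k$ and $\varepsilon_k\varepsilon_k^\top$ are within $1/\log n$ of their means. Its complement is negligible by (11) and Hoeffding's inequality. Since $g_k=\varepsilon_k+A_k\Delta_{k-1}$, conditions (M1) and (M3) hold on $\Omega_n$. Condition (M2) follows from $\mathbb Ew_k=\operatorname{Var}w_k=1$.

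The sequence $\Delta_k$ is slow with centre $0$. To see this, let $\bar\Gamma$ denote products of the matrices $I-\alpha_j\bar A$, and put $j_0=\lfloor m/4\rfloor$. Then
$$
\Delta_k=\bar\Gamma_{j_0+1:k}\Delta_{j_0}-\sum_{j=j_0+1}^k\alpha_j\bar\Gamma_{j+1:k}\varepsilon_j-\sum_{j=j_0+1}^k\alpha_j\bar\Gamma_{j+1:k}(A_j-\bar A)\Delta_{j-1}.
$$
The first term is negligible and the second has the form of $L_k$. The third is $O(\alpha)$ in $L^p$, by (11) and Burkholder's inequality.

By A4, the conditional mean of $\zeta_k$ is $\zeta_k'-(0,g_k,0)$, and its conditional cumulant of order $r=2,3,4$ is $(\zeta_k')^{\otimes r}$. These are polynomials in $\Delta_{k-1}$ whose coefficients are bounded functions of $Z_k$. So they are mixed, and their centres are obtained by setting $\Delta_{k-1}=0$ and taking expectations. Since $\mathbb E\varepsilon_k=0$, the type is $(\mathbb E\zeta^{\otimes r})_{r\le4}$.

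**Comparison.** Apply (21) to the first two worlds, and average over $(N_k)$. This shows that the laws of $S$ in the real world and the unconditional batched world are within $Ch^2$ in $\rho^{\rm Conv}$ and within $Ch^3$ in $\rho^{\rm Ball}$. Next apply (21) to the last two worlds. By the triangle inequality, (21) holds between the real world and the bootstrap world.

It remains to replace $S$ by $S_n$ and $S_n^{\mathsf b}$. For $S_n$ this was done in Appendix B.3. In the bootstrap world,
$$
\theta_k^{\mathsf b}-\theta_k=(I-\alpha_kw_kA_k)(\theta^{\mathsf b}_{k-1}-\theta_{k-1})-\alpha_k(w_k-1)g_k .
$$
This is (2) for the bootstrap array, and $\hat\Sigma_n^{\mathsf b}=M(\bar\theta^{\mathsf b}_m-\bar\theta_m)$. The argument of Appendix B.3, with (11) applied under the joint law, shows that $\mathbb P^{\mathsf b}(|S_n^{\mathsf b}-S|>n^{-2})$ has negligible mean. This probability is at most $1$, so it is negligible in every $L^p$. Proposition 1 and (19) then transfer the bounds to $S_n^{\mathsf b}$. ∎

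### C.3 Proof of Corollary 1

Let $F_n$ be the distribution function of $|S_n|$, and put $\eta=n^{-3/2+\epsilon}$. By Theorem 2 and Markov's inequality, the bootstrap distribution function is uniformly within $\eta$ of $F_n$ outside a negligible event. When it is,
$$
F_n^{-1}(\beta-\eta)\le t^{\mathsf b}\le F_n^{-1}(\beta+\eta).
$$
By Theorem 1, the jumps of $F_n$ are $O(n^{-3/2})$. Hence $\mathbb P(|S_n|\le t^{\mathsf b})=\beta+O(\eta)$. The one-sided statement follows in the same way from the bounds in $\rho^{\rm Conv}$. ∎

## Appendix D. Proof of Theorem 3

In this model $\theta^\star=0$ and $\varepsilon_k=Z_k$. The weights $Q_{k,n}$ are deterministic, and Lemma 1 gives
$$
\mathsf a_r:=n^{-1}\sum_{k\in\mathcal K_n}Q_{k,n}^r\to1 .
$$
Write $\mathsf m_r=\mathbb EZ_1^r$ and $\sigma^2=\mathsf a_2\mathsf m_2$.

Let $\pi_0$ be uniform on $\{-2,\dots,2\}$. For a large constant $L$, let $\pi_j=\pi_0+Lh\,v_j$, where
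$$
v_1=(0,1,-2,1,0),\qquad v_2=(-1,2,0,-2,1),\qquad v_3=(1,-4,6,-4,1).
$$
For large $n$ these laws belong to $\mathcal P$. The law $\pi_j$ has the same first $j$ moments as $\pi_0$, and its moment of order $j+1$ differs by a nonzero constant times $Lh$. For each $j$ we exhibit a probability that differs by at least $(cL-C)h^j$ between $\pi_0$ and $\pi_j$, with $c$ and $C$ independent of $L$.

*Case $j=1$.* The classical Berry–Esseen theorem for independent summands gives
$$
\mathbb P(|\sqrt n\,\bar\theta_n|\le1)=\int_{-1/\sigma}^{1/\sigma}\varphi+O(h).
$$
The two values of $\sigma$ differ by at least $cLh$.

*Case $j=2$.* We compute from (17). Normalize $T$ by $\sigma$, put $Y_0=Y(0)/\sigma^2$, and write $z=it$. Since $\mu(y)=\mathsf a_2(\mathsf m_2+y^2)$ has no linear term,
$$
S=T\Big(1-\frac h2Y_0+\frac{3h^2}8Y_0^2+h^2W+\dots\Big),\qquad W=-\frac{Y'(0)T'+\mathsf a_2T'^2}{2\sigma^2}.
$$
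Both $\kappa_3(T)/h$ and $\operatorname{Cov}(T,Y_0)$ equal $\lambda=\mathsf a_3\mathsf m_3/\sigma^3$. Thus $\hat p_1=\lambda\{z^3/6-z(1+z^2)/2\}$, and Theorem 1 gives
$$
\mathbb P(S_n\le0)=\frac12+\frac{h\lambda\varphi(0)}6+O(h^2).
$$
The two values of $\lambda$ differ by at least $cLh$.

*Case $j=3$.* The moment $\mathsf m_4$ enters $\hat p_2$ only through $\kappa_4(T)/h^2$, $\kappa_3(T,T,Y_0)/h$ and $\operatorname{Var}Y_0$. Each of these equals $\mathsf a_4\mathsf m_4/\sigma^4$ plus a function of lower moments. Their coefficients in $\hat p_2$ are, respectively,
$$
\frac{z^4}{24},\qquad-\frac{z^2}2-\frac{z^4}4,\qquad\frac{z^2}2+\frac{z^4}8 .
$$
These sum to $-z^4/12$. The function $z^4e^{-t^2/2}$ is the Fourier transform of $(y^4-6y^2+3)\varphi(y)$, whose integral over $[-1,1]$ is $4\varphi(1)\ne0$. By Theorem 1, $\mathbb P(|S_n|\le1)$ differs by at least $(cL-C)h^3$.

Now fix $L$ with $cL-C\ge1$. We have
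$$
\operatorname{KL}(\pi_j^{\otimes2n},\pi_0^{\otimes2n})\le2n\chi^2(\pi_j,\pi_0)\le CL^2 .
$$
By the Bretagnolle–Huber inequality, the total variation distance between the two samples is at most $1-e^{-CL^2}/2$. Hence any estimator of a quantity that differs by at least $h^j$ between the two laws has mean absolute error at least $h^je^{-CL^2}/4$ under one of them. Taking $j=2,3,1$ proves the three bounds. ∎
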